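\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[1]{\langle #1\rangle}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf Ensuring Fairness at Every Threshold:\\ The Optimal Cost of Learning the Fairness--Accuracy Frontier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Making a classifier fair usually costs accuracy, and a user needs to see this cost before choosing a fairness threshold.
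Celis and Keswani proved that adversarial training with a modified gradient update reaches one $\eps$-fair model, with an iteration bound of order $1/\eps$ at best, if the gradients of the two losses have comparable norms.
For smooth convex problems, we remove this condition and obtain an $\eps$-optimal model for every fairness threshold from a single training run.
We determine the number of gradient queries this requires up to a constant factor.
It is $\Theta(1/\eps)$ in general, and $\Theta(\sqrt{\log(1/\eps)/\eps})$ for regularized models, which is nearly the cost of training one fair model.
A single formula covers both cases and any fixed number of fairness metrics.
The lower bound holds for randomized algorithms, even if they only have to report the price of fairness.
\end{abstract}

\section{Introduction}
Classifiers trained on historical data can treat demographic groups unequally.
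A common remedy is to train the classifier together with an adversary that scores its fairness \cite{ZLM}.
Since fairness and accuracy generally conflict, someone must then decide how much unfairness to tolerate.
This decision depends on the accuracy lost at each tolerance, and it may be revised after training.

We start from the analysis of Celis and Keswani \cite{CK}, who minimize a classification loss $L_C(w)$ while maximizing a concave, $L$-smooth adversary loss $L_F(w,u)$.
Their main theorem (``Ensuring Fairness'') assumes that $\norm{\nabla_wL_C}$ and $\norm{\nabla_wL_F}$ are everywhere within a factor $G$ of each other.
It shows that their update brings $L_F$ within $\eps$ of its maximum after
\[
O\Big(\big(LD^2(1+G^2)/\eps\big)^{1/(1-2c)}\Big)
\]
iterations, where $D$ bounds the distance to the optimum and $c\in[0,1/2)$ is a fixed parameter of the schedule.
The theorem concerns one end of the trade-off.
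Moreover, its assumption forces $\nabla L_C$ to vanish at a maximizer of $L_F$, so for convex $L_C$ it applies only when fairness costs nothing.
We ask how many gradients are needed to learn the whole trade-off when the two goals do conflict.

\subsection{Our Contributions}
Suppose that there are $m$ adversary losses, that $L_C$ is convex and $L$-smooth, and that each loss varies by at most $\Delta$.
Let $\mu\ge0$ be the strong convexity of $L_C$ minus the adversary losses (Section~\ref{sec:model}).
We show that the number of queries needed to be $\eps$-optimal at all thresholds simultaneously is
\begin{equation}\label{eq:main}
\Theta_m\left(\Big(\frac{\Delta}{\eps}\Big)^{m/2}\sqrt{\frac L\mu\,\ln\Big(1+\frac{\mu D^2}{\eps}\Big)}\;\right),
\end{equation}
where the case $\mu=0$ is read as a limit.
The upper bound is Theorem~\ref{thm:upper} for $m=1$ and Theorem~\ref{thm:multi} for general $m$.
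It makes no assumption relating the gradients of the losses.
The matching lower bound is Theorem~\ref{thm:lower}, which also gives the range of parameters in which \eqref{eq:main} is tight.

In the setting of \cite{CK} with a smooth convex classification loss, \eqref{eq:main} is at most $O(LD^2/\eps)$, with no dependence on $G$.
Regularization reduces it almost quadratically (Corollary~\ref{cor:ck}).
The table shows the dependence on $\eps$ for $m=1$.

\begin{center}
\begin{tabular}{lll}
\toprule
Result & Output & Queries\\
\midrule
Celis and Keswani \cite{CK} & one fair model & $O(\eps^{-1/(1-2c)})$\\
Zhang et al.\ \cite{ZCXZ} & one most accurate fair model & $O(\eps^{-1/2}\log(1/\eps))$\\
\cite{Rote,GMLS} with an accelerated solver & all thresholds & $O(\eps^{-1})$\\
This paper, $\mu=0$ & all thresholds & $\Theta(\eps^{-1})$\\
This paper, fixed $\mu>0$ & all thresholds & $\Theta(\eps^{-1/2}\sqrt{\log(1/\eps)})$\\
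\bottomrule
\end{tabular}
\end{center}

For $\mu=0$, the upper bound can be assembled from known tools, as the third row indicates.
To our knowledge, the upper bound for $\mu>0$ and the lower bound for every $\mu\ge0$ are new.

\subsection{Notation}
Norms are Euclidean.
A function is $L$-smooth if its gradient is $L$-Lipschitz.
It is $\mu$-strongly convex if it remains convex after subtracting $\frac\mu2\norm{\cdot}^2$.
A $\gamma$-minimizer is a point whose value is within $\gamma$ of the minimum.
The subscript in $O_m,\Omega_m,\Theta_m$ allows constants that depend only on $m$.

We define the \emph{average condition number}
\[
\kappa(\eps):=\int_0^1\frac{L\,dt}{t\mu+\eps/D^2}=\frac L\mu\ln\Big(1+\frac{\mu D^2}{\eps}\Big),
\]
which equals $LD^2/\eps$ when $\mu=0$.
The integral shows that $\kappa$ is nonincreasing and that $\kappa(\eps/6)\le6\kappa(\eps)$.
We also have
\begin{equation}\label{eq:kappa}
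\frac{L}{\mu+\eps/D^2}\le\kappa(\eps)\le\frac{LD^2}{\eps},
\qquad
\kappa(\eps)=\Theta\Big(\frac{L\,(1+\ln(1+\mu D^2/\eps))}{\mu+\eps/D^2}\Big).
\end{equation}
The last estimate follows by treating $\mu D^2\le\eps$ and $\mu D^2>\eps$ separately.

\section{Related Work}
The modified update, which removes from $\nabla L_C$ its component along $\nabla L_F$, was proposed by Zhang, Lemoine and Mitchell \cite{ZLM} and analyzed in \cite{CK}.
The dynamic barrier method \cite{GLL} uses a one-sided version of it, and \cite{CJYM25} proves stationarity guarantees for that version.

Finding the most accurate perfectly fair model is a simple bilevel problem.
Accelerated methods for it appear in \cite{CJYM24} and, for a strongly convex upper level, in \cite{SBY}.
Zhang, Chen, Xu and Zhang \cite{ZCXZ} need $O(D\sqrt{L/\eps}\log(\Delta/\eps))$ queries without strong convexity, which is optimal up to the logarithm.
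Composite losses are treated in \cite{JSSW}.
Each of these methods returns one model, and we claim no improvement for that task.

The full trade-off between fairness and accuracy is studied in \cite{MW}, and \cite{SF} trains models whose trade-off can be adjusted afterwards.
Our concern is the worst-case number of gradients that such flexibility requires.

The closest work in technique is on the approximation of convex curves and solution paths.
A convex body in $\R^{m+1}$ can be approximated using $O(\eps^{-m/2})$ facets or vertices \cite{Dudley,BI}, and weighted sums suffice to approximate a convex Pareto set \cite{DY}.
For one parameter, the sandwich algorithm \cite{Rote} and the path algorithms of \cite{GMLS,NLFST} solve $O(\eps^{-1/2})$ subproblems, and this many solutions can be necessary \cite{GMLS}.
These bounds count subproblems.
They give no product lower bound on gradients, because a gradient computed for one subproblem might help with all the others.
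Newton path-following \cite{BDK} and learned solution paths \cite{DGG} do share work between subproblems, under stronger regularity assumptions.
In our setting, strong convexity may vanish at the fair end of the path.

We use several known ideas.
Our interval test is a form of the sandwich rule, and we count dyadic intervals as in Birman and Solomyak \cite{BS}.
The grid in Section~\ref{sec:multi} adapts the construction of \cite{Dudley,BI}.
The lower bound combines disjoint caps from metric entropy arguments \cite{Dudley}, smoothed maxima of affine functions \cite{GN}, and random rotations \cite{WS}.
What we add is the arrangement of the caps over many scales of conditioning, and the proof that each query makes progress in at most one cap.

\section{Model}\label{sec:model}
The classifier parameters $w$ and the adversary parameters $u$ form a point $z=(w,u)$ in a known compact convex set $Z$ of diameter $D>0$.
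The dimension is arbitrary.
There is one adversary loss $L_F^{(i)}$ for each of $m\ge1$ fairness metrics; the case treated in \cite{CK} is $m=1$.
So that every loss is minimized, we put
\[
f_0:=L_C,\qquad f_i:=-L_F^{(i)}\quad(1\le i\le m).
\]

\begin{assumption}\label{ass}
Each $f_i$ is convex and $L$-smooth on $Z$, and $\max_Zf_i-\min_Zf_i\le\Delta$.
The sum $f_0+\dots+f_m$ is $\mu$-strongly convex, where $\mu\ge0$.
\end{assumption}

The constants are known to the algorithm. They necessarily satisfy
\begin{equation}\label{eq:mu}
\mu\le(m+1)L,\qquad \mu D^2\le8(m+1)\Delta .
\end{equation}
The second inequality is strong convexity at the midpoint of a diameter.
A \emph{query} at $z\in Z$ returns the values and gradients of all the losses at $z$.
We count only queries.

For a vector of thresholds $b\in\R^m$, let
\[
\opt(b):=\min\{f_0(z): z\in Z,\ f_i(z)\le b_i\text{ for }1\le i\le m\},
\]
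with $\opt(b)=+\infty$ if no model meets the thresholds.
The price of fairness at $b$ is $\opt(b)-\min_Zf_0$.

\begin{definition}[Solution at Every Threshold]\label{def:sol}
An \emph{$\eps$-frontier} is a map $b\mapsto\hat z(b)\in Z$ such that, whenever $\opt(b)<\infty$,
\[
f_0(\hat z(b))\le\opt(b)+\eps,\qquad f_i(\hat z(b))\le b_i+\eps\quad(1\le i\le m).
\]
An \emph{$\eps$-price curve} is a function $P$ with $\opt(b+\eps\mathbf 1)\le P(b)\le\opt(b)+\eps$ for all $b$.
\end{definition}

\noindent
An algorithm outputs the whole map after its last query. No query may be made once $b$ is known.

\begin{remark}[Regularized models]
The classifier in \cite{CK} is logistic regression with the penalty $\frac12\norm w^2$.
If the adversary loss is a concave function of $w$ alone, such as the statistical parity regularizer of \cite{CK}, we may take $\mu=1$.
If it is concave in $(w,u)$, subtracting a ridge penalty on $u$ gives $\mu>0$.
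Neither case requires the adversary loss to be strongly concave in $w$.
\end{remark}

\section{Algorithms}\label{sec:alg}
Throughout the upper bounds, $0<\eps\le\min\{\Delta,LD^2\}$ and $M:=2mL$.
The algorithms work on a family $h_t=g+tf$.
We call a pair $(g,f)$ of continuous functions on $Z$ \emph{admissible} if:
\begin{enumerate}
\item one query gives the values of $g$ and $f$, and $\max_Z f-\min_Zf\le m\Delta$;
\item for $t\in[0,1]$, the function $h_t$ is $t\mu$-strongly convex;
\item for $t\in[0,1]$, a query at $y$ gives a continuous convex function $\hat h_t(\cdot\,;y)$ with
\begin{equation}\label{eq:model}
\hat h_t(z;y)\le h_t(z)\le\hat h_t(z;y)+\tfrac M2\norm{z-y}^2\qquad(z\in Z).
\end{equation}
\end{enumerate}
For $m=1$, both $(f_1,f_0)$ and $(f_0,f_1)$ are admissible.
Indeed, $h_t=(1-t)g+t(f_0+f_1)$, and we take $\hat h_t$ to be the linearization of $h_t$.

\subsection{Algorithm 1 - AGD with a Fixed Weight}
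Given $t$ and a starting point $x_0=v_0\in Z$, repeat for $k=1,\dots,n$:
\begin{align*}
y_k&=\tfrac{k-1}{k+1}x_{k-1}+\tfrac2{k+1}v_{k-1},\\
v_k&=\argmin_{v\in Z}\big\{k\,\hat h_t(v;y_k)+M\norm{v-v_{k-1}}^2\big\},\\
x_k&=\tfrac{k-1}{k+1}x_{k-1}+\tfrac2{k+1}v_k .
\end{align*}
This is a standard form of accelerated gradient descent \cite{Nesterov,Tseng}.
For $m=1$, the second line is a projected step along a combination of $\nabla L_C$ and $\nabla L_F$.

\subsection{Algorithm 2 - Sweeping the Weight}
The sweep runs in rounds with tolerances $\gamma=4^K\eps/6,\ 4^{K-1}\eps/6,\dots,\ \eps/6$, where $K$ is the least integer with $4^K\eps/6\ge MD^2$.
Each round builds a list of models from the list of the preceding round.
The initial list consists of one arbitrary point.

In the round with tolerance $\gamma$, the subroutine $\textsc{Solve}(t)$ starts Algorithm~1 at the point of the preceding list with the smallest value of $h_t$.
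It runs for
\[
n=\big\lceil r_t\sqrt{2M/\gamma}\,\big\rceil\ \text{ steps},\qquad\text{where}\quad r_t^2:=\min\Big\{D^2,\frac{24\gamma}{t\mu}\Big\}
\]
and $r_t=D$ if $t\mu=0$.
It then queries the resulting point $z_t$ and adds it to the new list.
The round chooses its weights as follows.
\begin{enumerate}
\item Let $J=\lceil\log_2(1+\mu D^2/\gamma)\rceil$. Divide $[0,1]$ into $A_k=[2^{-k-1},2^{-k}]$ for $0\le k<J$ and $A_J=[0,2^{-J}]$. Call \textsc{Solve} at all endpoints.
\item While some current interval $[t,t']$ satisfies
\begin{equation}\label{eq:split}
(t'-t)\big(f(z_t)-f(z_{t'})\big)>5\gamma,
\end{equation}
call \textsc{Solve} at its midpoint and replace it by its two halves.
\end{enumerate}
The sweep returns the list of its last round.
For $m=1$, we sweep $(f_1,f_0)$ and $(f_0,f_1)$, and let $\cL$ be the union of the two lists.

\medskip\noindent
\textbf{Thresholding:}
The rule in \cite{CK} keeps the most accurate iterate that meets a given threshold.
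We allow averages of the recorded models.
Given $b$, solve the following linear program over probability vectors $\pi$ on $\cL$:
\begin{equation}\label{eq:lp}
P(b):=\min\Big\{\sum_{x\in\cL}\pi_xf_0(x)\ :\ \sum_{x\in\cL}\pi_xf_i(x)\le b_i+\eps\ \ (1\le i\le m)\Big\}.
\end{equation}
Return $\hat z(b)=\sum_x\pi_xx$ for an optimal $\pi$.
If the program is infeasible, set $P(b)=+\infty$ and return any point.
This step uses only recorded values.

\section{Theoretical Results}

\subsection{Analysis of Algorithm 1}
The following bound is classical. We include the proof because we use it under the general condition \eqref{eq:model}.

\begin{lemma}\label{lem:agd}
For every $z\in Z$, we have $h_t(x_n)-h_t(z)\le2M\norm{x_0-z}^2/n^2$.
\end{lemma}
\begin{proof}
Let $B_k=k(k+1)/2$, and note that $x_k-y_k=\frac2{k+1}(v_k-v_{k-1})$. Then
\begin{align*}
B_kh_t(x_k)&\le B_{k-1}h_t(x_{k-1})+k\,\hat h_t(v_k;y_k)+M\norm{v_k-v_{k-1}}^2\\
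&\le B_{k-1}h_t(x_{k-1})+k\,h_t(z)+M\norm{z-v_{k-1}}^2-M\norm{z-v_k}^2 .
\end{align*}
The first line uses \eqref{eq:model} and the convexity of $\hat h_t$.
The second uses \eqref{eq:model} and the fact that $v_k$ minimizes a $2M$-strongly convex function.
Sum over $k$ and divide by $B_n$.
\end{proof}

\subsection{Analysis of Algorithm 2}
Small weights are expensive to solve, but few of them are needed.
The next lemma shows that the two effects cancel at every scale.

\begin{lemma}[Cost of a Sweep]\label{lem:sweep}
For an admissible pair, Algorithm~2 makes $O_m\big(\sqrt{\Delta\,\kappa(\eps)/\eps}\big)$ queries.
Its list contains an $\eps/2$-minimizer of $h_t$ for every $t\in[0,1]$.
\end{lemma}
\begin{proof}
\emph{Accuracy.}
We show by induction that, in the round with tolerance $\gamma$, each $z_t$ is a $\gamma$-minimizer of $h_t$ and the finished list contains a $3\gamma$-minimizer of every $h_t$.
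That the round finishes follows from the count below, which uses only the first of these claims.

The starting point of $\textsc{Solve}(t)$ is within $r_t$ of a minimizer of $h_t$.
In the first round this holds because $\gamma\ge MD^2\ge\mu D^2$, so that $r_t=D$.
In later rounds the starting point is a $12\gamma$-minimizer, and strong convexity applies.
By Lemma~\ref{lem:agd}, $z_t$ is a $\gamma$-minimizer.

Let $[t,t']$ be a final interval and let $s=(1-\lambda)t+\lambda t'$ with $\lambda\in[0,1]$. Then
\[
(1-\lambda)h_s(z_t)+\lambda h_s(z_{t'})
=(1-\lambda)h_t(z_t)+\lambda h_{t'}(z_{t'})+\lambda(1-\lambda)(t'-t)\big(f(z_t)-f(z_{t'})\big).
\]
The function $s\mapsto\min_Zh_s$ is concave, and \eqref{eq:split} fails.
So the right side is at most $\min_Zh_s+\gamma+5\gamma/4$, and one of $z_t,z_{t'}$ is a $3\gamma$-minimizer of $h_s$.
In the last round, $3\gamma=\eps/2$.

\emph{Number of splits.}
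For every real $s$, fix a minimizer $z_s^*$ of the continuous function $g+sf$ on $Z$, and put $\psi(s)=f(z_s^*)$.
Adding the optimality inequalities at two weights shows that $\psi$ is nonincreasing.
Its total decrease is at most $m\Delta$.
Adding $h_t(z_t)\le h_t(z_s^*)+\gamma$ and $h_s(z_s^*)\le h_s(z_t)$ gives
\begin{equation}\label{eq:exch}
(t-s)\big(f(z_t)-\psi(s)\big)\le\gamma .
\end{equation}
For $I=[t,t']$ of length $\ell$, let $I^+=[t-\ell/2,\,t'+\ell/2]$, and let $\nu(I)$ be the decrease of $\psi$ across $I^+$.
By \eqref{eq:exch},
\[
f(z_t)\le\psi(t-\ell/2)+2\gamma/\ell,\qquad f(z_{t'})\ge\psi(t'+\ell/2)-2\gamma/\ell .
\]
Hence $I$ is split only if $\ell\,\nu(I)>\gamma$.

Consider the $2^j$ dyadic subintervals $I$ of $A_k$ at depth $j$.
The intervals $I^+$ lie in $A_k^+$, and alternate ones have disjoint interiors.
Thus $\sum_I\nu(I)\le2\nu(A_k)$.
With $X_k=2|A_k|\nu(A_k)/\gamma$, the number of splits inside $A_k$ is therefore at most
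\[
\sum_{j\ge0}\min\{2^j,\,2^{-j}X_k\}\le4\sqrt{X_k}.
\]

\emph{Cost of a round.}
Put $\bar\mu=\mu+\gamma/D^2$. Since $\gamma\le4MD^2$, we have $\bar\mu\le5M$.
For $t\in A_k$,
\[
t\mu+\gamma/D^2\ge|A_k|\,\bar\mu .
\]
For $k<J$ this holds because $t\ge|A_k|$, and for $k=J$ it holds by the choice of $J$.
Also $r_t^2(t\mu+\gamma/D^2)\le25\gamma$.
A call to \textsc{Solve} in $A_k$ thus costs $O\big(\sqrt{M/(\bar\mu|A_k|)}\big)$ queries, and there are at most $2+4\sqrt{X_k}$ such calls.
The round costs
\[
O\left(\sqrt{\frac M{\bar\mu}}\ \sum_{k=0}^J\Big(|A_k|^{-1/2}+\sqrt{\nu(A_k)/\gamma}\Big)\right).
\]
The first terms sum to $O(2^{J/2})=O(D\sqrt{\bar\mu/\gamma})$.
For $k<J$, the intervals $A_k^+=[2^{-k-2},5\cdot2^{-k-2}]$ are disjoint within each residue class of $k$ modulo $3$.
Including $k=J$, we get $\sum_k\nu(A_k)\le4m\Delta$.
By Cauchy--Schwarz, the second terms sum to at most $\sqrt{4m\Delta(J+1)/\gamma}$.
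By \eqref{eq:kappa}, the round costs
\[
O_m\Big(D\sqrt{L/\gamma}+\sqrt{\Delta\,\kappa(\gamma)/\gamma}\Big).
\]

\emph{Total cost.}
We have $\kappa(\gamma)\le6\kappa(\eps)$ in every round, and $\sum\gamma^{-1/2}=O(\eps^{-1/2})$.
Finally, \eqref{eq:kappa}, \eqref{eq:mu} and $\eps\le\Delta$ give $LD^2\le(8m+9)\Delta\,\kappa(\eps)$, so the first term is absorbed by the second.
\end{proof}

\begin{lemma}[Thresholding]\label{lem:lp}
Suppose that $\cL$ contains an $\eps$-minimizer of $\sum_{i=0}^m\theta_if_i$ for every probability vector $\theta$.
Then \eqref{eq:lp} defines an $\eps$-frontier and an $\eps$-price curve.
\end{lemma}
\begin{proof}
Let $z$ attain $\opt(b)$.
By hypothesis, $\max_\theta\min_{x\in\cL}\sum_i\theta_i(f_i(x)-f_i(z))\le\eps$.
The minimax theorem for finite games gives a probability vector $\pi$ with $\sum_x\pi_xf_i(x)\le f_i(z)+\eps$ for all $0\le i\le m$.
So \eqref{eq:lp} is feasible and $P(b)\le\opt(b)+\eps$.
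Whenever \eqref{eq:lp} is feasible, convexity gives $f_0(\hat z(b))\le P(b)$ and $f_i(\hat z(b))\le b_i+\eps$ for $i\ge1$.
In particular, $\opt(b+\eps\mathbf 1)\le P(b)$.
\end{proof}

\begin{theorem}[Ensuring Fairness at Every Threshold]\label{thm:upper}
Let $m=1$, let Assumption~\ref{ass} hold, and let $0<\eps\le\min\{\Delta,LD^2\}$.
The method of Section~\ref{sec:alg} returns an $\eps$-frontier and an $\eps$-price curve after
\[
O\big(\sqrt{\Delta\,\kappa(\eps)/\eps}\big)
=O\left(\sqrt{\frac{L\Delta}{\mu\eps}\ln\Big(1+\frac{\mu D^2}\eps\Big)}\right)
\]
queries. For $\mu=0$ this is $O(D\sqrt{L\Delta}/\eps)$.
\end{theorem}
\begin{proof}
Dividing $\theta_0f_0+\theta_1f_1$ by $\max\{\theta_0,\theta_1\}\le1$ gives a function $h_t$ from one of the two sweeps.
Apply Lemmas~\ref{lem:sweep} and~\ref{lem:lp}.
\end{proof}

We now specialize to the setting of \cite{CK}.
There, both gradients vanish at the maximizer of $L_F$.
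We only need each gradient to vanish somewhere.

\begin{corollary}[Fairness and Its Price]\label{cor:ck}
Let $L_C$ and $-L_F$ be convex and $L$-smooth, each with a stationary point in $Z$.
Let $L_C-L_F$ be $\mu$-strongly convex with $\mu\ge0$, and let $0<\eps\le LD^2$.
Then
\[
O\big(D\sqrt{L\,\kappa(\eps)/\eps}\big)\le O(LD^2/\eps)
\]
queries give an $\eps$-frontier and an $\eps$-price curve.
They also give a model $\hat z$ with
\[
L_F(\hat z)\ge\max_ZL_F-\eps,\qquad
L_C(\hat z)\le\min\{L_C(z):z\text{ maximizes }L_F\text{ on }Z\}+\eps .
\]
\end{corollary}
\begin{proof}
Smoothness at the stationary points allows us to take $\Delta=LD^2$.
Apply Theorem~\ref{thm:upper} with tolerance $\eps/2$, and use \eqref{eq:kappa}.
The recorded value $b=\min_{\cL}f_1$ lies between $\min_Zf_1$ and $\min_Zf_1+\eps/2$.
Hence $\hat z(b)$ has both properties.
\end{proof}

\subsection{A Matching Lower Bound}
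No method can do better, whether or not it is based on weighted sums or on the modified update.

\begin{theorem}[Optimality]\label{thm:lower}
For every $m\ge1$ there is $c_m>0$ with the following property. Let
\[
\Delta\le LD^2,\qquad0\le\mu D^2\le c_m\Delta,\qquad0<\eps\le c_m\Delta\sqrt{\Delta/(LD^2)},
\]
and let $Z$ be a Euclidean ball of diameter $D$ and sufficiently large dimension.
Suppose that a randomized algorithm makes at most $T$ queries and, on every instance satisfying Assumption~\ref{ass}, returns an $\eps$-frontier with probability at least $2/3$. Then
\[
T\ge c_m(\Delta/\eps)^{m/2}\sqrt{\kappa(\eps)} .
\]
The same bound holds for returning an $\eps$-price curve.
\end{theorem}

\noindent
By \eqref{eq:mu}, the condition on $\mu$ is necessary up to the constant.
For $\Delta=LD^2$, the conditions read $\mu\le c_mL$ and $\eps\le c_mLD^2$.
The proof hides a chain of orthonormal vectors behind each of many thresholds, and shows that a query uncovers at most one vector in total.

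\begin{proof}
\emph{Step 1: Normalization.}
Write $z=(s,y)\in\R^m\times\R^d$, and let $Z$ be the ball of radius $3\sqrt m$ about the origin.
All coordinates belong to the classifier.
We assume that
\begin{equation}\label{eq:norm}
0\le\mu\le\tfrac12,\qquad 80m\le L\le\eps^{-2},\qquad \eps\le\tfrac12\text{ is sufficiently small in terms of }m,
\end{equation}
and construct losses that vary by at most a constant $C_m$.
This suffices.
In the general case, measure lengths in units of $D/(6\sqrt m)$ and losses in units of $\Delta/C$, where $C=\max\{C_m,2880m^2\}$.
The parameters $L,\mu,\eps$ become
\[
\frac{CLD^2}{36m\Delta},\qquad\frac{C\mu D^2}{36m\Delta},\qquad\frac{C\eps}\Delta .
\]
These satisfy \eqref{eq:norm} if $c_m$ is small, and $\kappa$ is unchanged.

\emph{Step 2: Disjoint caps.}
Set $\eta=10m\eps$ and $J=1+\lfloor\frac12\log_4(1+\mu/\eps)\rfloor$, so that
$4^{J-1}\le\sqrt{1+\mu/\eps}\le\eps^{-1/2}$.
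Define the convex function
\[
\phi(s)=\sum_{i=1}^m\phi_i(s_i),\qquad
\phi_1(x)=\int_x^\infty4^{-J\max\{x',0\}}\,dx',\qquad
\phi_i(x)=\tfrac12x^2\quad(i\ge2).
\]
We choose a product grid $\Sigma\subset[0,1]\times[-1,0]^{m-1}$.
In each coordinate $i\ge2$, take all multiples of $5\sqrt\eta$ in $[-1,0]$.
In the first coordinate, call $[(k-1)/J,\,k/J]$ \emph{band} $k$, for $1\le k\le J$.
Inside this band, $\phi_1''\ge J4^{-k}$.
Place in it the points $(k-1)/J+j\lambda_k$ for $0\le j<n_k$, where
\[
\lambda_k=5\cdot2^k\sqrt{\eta/J},\qquad n_k=\lfloor1/(J\lambda_k)\rfloor .
\]
For small $\eps$ we have $J\lambda_k\le5\sqrt{\eta J4^J}\le1$, and so $n_k\ge\frac1{10}2^{-k}(\eta J)^{-1/2}$.

Let $T_\sigma$ be the tangent affine function of $\phi$ at $\sigma\in\Sigma$.
We claim that the caps
\[
\{s\in\R^m:\phi(s)\le T_\sigma(s)+2\eta\},\qquad\sigma\in\Sigma,
\]
are pairwise disjoint.
Two distinct grid points differ in some coordinate, say $\sigma_i<\sigma_i'$.
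By construction, $[\sigma_i,\sigma_i']$ contains an interval $[\sigma_i,\sigma_i+\lambda]$ inside which $\phi_i''\ge25\eta/\lambda^2$.
If $s_i\ge\sigma_i+\lambda/2$, then
\[
\phi(s)-T_\sigma(s)\ge\int_{\sigma_i}^{s_i}(s_i-x)\phi_i''(x)\,dx\ge25\eta/8>2\eta .
\]
Otherwise the same bound holds for $\phi(s)-T_{\sigma'}(s)$. This proves the claim.

\emph{Step 3: The losses.}
If $\sigma_1$ was placed in band $k$, put
\[
r_\sigma=2^{k-1}\sqrt{\frac{\eps}{\mu+\eps}},\qquad
N_\sigma=\Big\lfloor r_\sigma\sqrt{\frac L{8\eta}}\Big\rfloor,\qquad
\rho_\sigma=\frac{2\eta\sqrt{N_\sigma}}{r_\sigma}.
\]
Then $\eps\le r_\sigma^2\le1$. By \eqref{eq:norm}, $N_\sigma\ge1$ and
\begin{equation}\label{eq:rho}
\frac{\rho_\sigma^2}L\le\frac\eta{2N_\sigma},\qquad
\rho_\sigma^2\le\frac{\sqrt{2\eta^3L}}{r_\sigma}=O_m(1).
\end{equation}
The factor $2^k$ in $N_\sigma$ cancels the factor $2^{-k}$ in $n_k$. By \eqref{eq:kappa},
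\[
N:=\sum_{\sigma\in\Sigma}N_\sigma
=\Omega_m\Big(\eps^{-(m-1)/2}\cdot\frac J{\sqrt{\eps J}}\cdot\sqrt{\frac L{\mu+\eps}}\Big)
=\Omega_m\big(\eps^{-m/2}\sqrt{\kappa(\eps)}\big).
\]
It remains to rule out $T\le N/10$.

Take $N$ orthonormal vectors $e_{\sigma,j}\in\R^d$, indexed by $\sigma\in\Sigma$ and $1\le j\le N_\sigma$.
Define the affine \emph{pieces} $\ell_{\sigma,j}$ and the function $H$ by
\[
\ell_{\sigma,j}(s,y)=T_\sigma(s)+\eta\Big(2-\frac j{N_\sigma}\Big)-\rho_\sigma\inp{e_{\sigma,j},y},
\qquad
H(s,y)=\max\Big\{\phi(s),\ \max_{\sigma,j}\ell_{\sigma,j}(s,y)\Big\}.
\]
The losses are
\[
f_0(z)=s_1+\frac\mu2\norm z^2,\qquad
f_1(z)=\min_{z'\in\R^{m+d}}\Big\{H(z')+\frac L2\norm{z-z'}^2\Big\},\qquad
f_i(z)=s_i\quad(i\ge2).
\]
The function $f_1$ is the Moreau envelope of $H$.
It is convex and $L$-smooth, and $\nabla f_1(z)=L(z-z')$, where the minimizer $z'$ is called the proximal point of $z$.
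On $Z$ we have
\[
0\le f_1\le H\le\phi+2\eta+3\sqrt m\max_\sigma\rho_\sigma=O_m(1).
\]
Thus Assumption~\ref{ass} holds with $\Delta=C_m$ for a suitable constant $C_m$.

\emph{Step 4: A threshold for each cap.}
Fix $\sigma$, and let $\theta=-\nabla\phi(\sigma)\in[0,1]^m$.
In band $k$ we have $\theta_1\le4^{1-k}$, so $\theta_1\mu r_\sigma^2\le\eps$.
Define $z^\sigma=(s^\sigma,y^\sigma)$ by
\[
s^\sigma=\sigma-\theta/L,\qquad y^\sigma=\frac{r_\sigma}{\sqrt{N_\sigma}}\sum_je_{\sigma,j}.
\]
Then $|s_1^\sigma|\le1$, $s_i^\sigma\in[-2,0]$ for $i\ge2$, and $\norm{y^\sigma}\le1$, so $z^\sigma\in Z$.
At $(\sigma,y^\sigma)$, the pieces of $\sigma$ are at most $\phi(\sigma)$ because $\rho_\sigma\inp{e_{\sigma,j},y^\sigma}=2\eta$.
The other pieces are at most $\phi(\sigma)$ because $\sigma$ lies in no other cap.
Hence
\[
f_1(z^\sigma)\le b_1^\sigma:=\phi(\sigma)+\frac{\norm\theta^2}{2L}.
\]
For $i\ne1$, including $i=0$, put $b_i^\sigma=f_i(z^\sigma)$.
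None of these numbers depends on the vectors $e_{\sigma,j}$.
With $b^\sigma=(b_1^\sigma,\dots,b_m^\sigma)$, we have $\opt(b^\sigma)\le b_0^\sigma$.

We claim that for every $z=(s,y)$,
\begin{equation}\label{eq:sep}
f_i(z)\le b_i^\sigma+\eps\ \text{ for all }i\ne1
\quad\Longrightarrow\quad
T_\sigma(s)+\frac\eta2-\frac{\norm\theta^2}{2L}>b_1^\sigma+\eps .
\end{equation}
Let $\xi=s-s^\sigma$. The hypothesis gives $\xi_i\le\eps$ for $i\ge2$.
For $i=0$, since $\norm s^2\ge\norm{s^\sigma}^2+2\inp{s^\sigma,\xi}$, it gives
\[
(1+\mu s_1^\sigma)\,\xi_1\le\eps+\frac\mu2r_\sigma^2+\sum_{i\ge2}(-\mu s_i^\sigma)\,\xi_i\le m\eps+\frac\mu2r_\sigma^2 .
\]
As $1+\mu s^\sigma_1\ge\frac12$, we get $\xi_1\le2m\eps+\mu r_\sigma^2$, and then $\inp{\theta,\xi}\le3m\eps$.
The left side of the conclusion of \eqref{eq:sep} equals $b_1^\sigma-\inp{\theta,\xi}+\eta/2$, which is at least $b_1^\sigma+2m\eps$.
This proves \eqref{eq:sep}.

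\emph{Step 5: A query uncovers at most one vector.}
Call a set $R$ of indices $(\sigma,j)$ \emph{initial} if, for each $\sigma$, the values of $j$ that occur form an initial segment of $\{1,\dots,N_\sigma\}$.
Let $f_1^R$ be defined like $f_1$, using only $\phi$ and the pieces in $R$.
Put $\tau=\min_\sigma\eta/(5N_\sigma\rho_\sigma)$.
Call $z=(s,y)$ \emph{$R$-blind} if $|\inp{e_{\sigma,j},y}|\le\tau$ for all $(\sigma,j)\notin R$.

Let $R$ be initial and let $z$ be $R$-blind, with proximal point $z'=(s',y')$.
Call a piece \emph{active} if it equals $H$ at $z'$.
By optimality, $L(z-z')$ is a convex combination of the gradients of the active pieces and possibly of $\phi$.
Therefore
\begin{equation}\label{eq:shift}
0\le\inp{e_{\sigma,j},y'-y}\le\rho_\sigma/L,
\qquad\text{and}\qquad
\inp{e_{\sigma,j},y'-y}=0\ \text{ if }\ell_{\sigma,j}\text{ is inactive}.
\end{equation}
For $(\sigma,j)\notin R$, this and \eqref{eq:rho} give
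\[
-\frac\eta{5N_\sigma}\le\rho_\sigma\inp{e_{\sigma,j},y'}\le\frac{7\eta}{10N_\sigma}.
\]
This range is shorter than $\eta/N_\sigma$.
So, among the pieces of $\sigma$ outside $R$, the first is strictly the largest at $z'$, and only it can be active.
Its value is below $T_\sigma(s')+2\eta$, so it can be active only if $s'$ lies in the cap of $\sigma$.
By Step~2, this happens for at most one $\sigma$.

Thus adding to $R$ the next index of at most one $\sigma$ captures all active pieces.
If a set $R'$ contains all active pieces, deleting the pieces outside $R'$ leaves $H$ unchanged near $z'$.
Then $z'$ remains the proximal point, and $f_1^{R'}$ has the same value and gradient as $f_1$ at $z$.

\emph{Step 6: Random vectors.}
Choose the orthonormal family uniformly at random, independently of the algorithm's random bits.
We may assume that the algorithm makes exactly $T\le N/10$ queries, and that it produces points of $Z$ whatever answers it receives.

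For a sequence $(\sigma^1,\dots,\sigma^T)\in\Sigma^T$, let $R_0=\emptyset$, and obtain $R_t$ from $R_{t-1}$ by adding the next index of $\sigma^t$, if one remains.
The \emph{simulation} along this sequence answers the $t$-th query using $f_1^{R_t}$ in place of $f_1$.
Given the random bits, its $t$-th query depends only on the vectors indexed by $R_{t-1}$.
Its output depends only on those indexed by $R_T$.

Conditionally on the vectors indexed by a fixed set $R$, any other vector $e$ is uniform on the unit sphere of a subspace of dimension at least $d-N$.
For a point $y$ determined by the former vectors and the random bits, with $\norm y\le3\sqrt m$, the standard spherical cap bound gives
\[
\Pr\big[|\inp{e,y}|>\tau\big]\le2\exp\big(-(d-N)\tau^2/(18m)\big).
\]
Take a union bound over at most $|\Sigma|^N(N+|\Sigma|)N$ events.
For large $d$, the following event $\mathcal E$ has probability at least $9/10$: in every simulation, the $t$-th query is $R_{t-1}$-blind for all $t$, and the output models $\hat z(b^\sigma)$, if any, are $R_T$-blind for all $\sigma$.

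On $\mathcal E$, the real run coincides with a simulation.
Indeed, suppose that the first $t-1$ answers agree with those along $\sigma^1,\dots,\sigma^{t-1}$.
Then the $t$-th query is $R_{t-1}$-blind.
Step~5 supplies $\sigma^t$ such that $R_t$ contains all active pieces, so the $t$-th answers agree as well.
For the resulting sequence, call $\sigma$ \emph{unfinished} if $(\sigma,N_\sigma)\notin R_T$.
Since $|R_T|\le N/10$,
\begin{equation}\label{eq:unf}
\sum_{\sigma\text{ unfinished}}N_\sigma\ge9N/10 .
\end{equation}

\emph{Step 7: Frontiers.}
On $\mathcal E$, take an unfinished $\sigma$, and let $z=(s,y)=\hat z(b^\sigma)$.
The function $f_1$ is at least the Moreau envelope of the single piece $\ell_{\sigma,N_\sigma}$.
By blindness and \eqref{eq:rho},
\[
f_1(z)\ge\ell_{\sigma,N_\sigma}(z)-\frac{\norm\theta^2+\rho_\sigma^2}{2L}
\ge T_\sigma(s)+\eta-\frac\eta5-\frac\eta4-\frac{\norm\theta^2}{2L}.
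\]
By \eqref{eq:sep}, $f_i(z)>b_i^\sigma+\eps$ for some $0\le i\le m$.
Since $\opt(b^\sigma)\le b^\sigma_0$, the output is not an $\eps$-frontier.
Hence, for some fixed orthonormal family, the algorithm fails with probability at least $9/10$.

\emph{Step 8: Price curves.}
Draw $\sigma$ independently with probability $N_\sigma/N$.
Form a second instance by adding the piece $T_\sigma(s)+\eta/2$ to the maximum that defines $H$.
This instance obeys the bounds of Step~3.
In it, $f_1(s,y)\ge T_\sigma(s)+\eta/2-\norm\theta^2/(2L)$ everywhere, so \eqref{eq:sep} gives $\opt(b^\sigma+\eps\mathbf 1)>b_0^\sigma+\eps$.
In the original instance, $\opt(b^\sigma)\le b_0^\sigma$.
No value of $P(b^\sigma)$ is correct for both.

By \eqref{eq:unf}, with probability at least $4/5$ the event $\mathcal E$ holds and $\sigma$ is unfinished in the original run.
In that case $\ell_{\sigma,N_\sigma}$ is inactive at the proximal point $(s',y')$ of every query.
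By \eqref{eq:shift} and blindness, its value there is at least $T_\sigma(s')+4\eta/5$.
The added piece is smaller, so it is inactive too and changes no answer.
With the same random bits, the outputs on the two instances therefore agree with probability at least $4/5$.
But both outputs are correct with probability at least $1/3$, a contradiction.
\end{proof}

\section{Multiple Fairness Metrics}\label{sec:multi}
With several metrics, we place a fixed grid on all but two of the losses and sweep the remaining weight.

\subsection{Algorithm}
Define
\[
\varphi(x)=\max_{0\le\beta\le1}\Big\{\beta x-\frac\Delta2\beta^2\Big\}.
\]
This function is convex, nondecreasing and $1$-Lipschitz.
Since $\varphi(x)\le x^2/(2\Delta)$, every $\beta\in[0,1]$ satisfies
\begin{equation}\label{eq:huber}
0\le\varphi(x)-\Big(\beta x-\frac\Delta2\beta^2\Big)\le\frac{(x-\Delta\beta)^2}{2\Delta}.
\end{equation}
Query one point $z_0$.
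For each ordered pair $p\ne q$ in $\{0,\dots,m\}$ and each $i\notin\{p,q\}$, let $a_i$ range over a grid of spacing $\sqrt{\Delta\eps/m}$ in $[f_i(z_0)-2\Delta,\ f_i(z_0)+\Delta]$.
For every choice of $p$, $q$ and $(a_i)$, run Algorithm~2 on
\[
g=f_p+\sum_{i\ne p,q}\varphi(f_i-a_i),\qquad f=\sum_{i\ne p}f_i .
\]
Let $\cL$ be the union of the lists, and apply \eqref{eq:lp}.

\subsection{Analysis}
\begin{theorem}[Several Metrics]\label{thm:multi}
Let Assumption~\ref{ass} hold, and let $0<\eps\le\min\{\Delta,LD^2\}$.
The method above returns an $\eps$-frontier and an $\eps$-price curve after
$O_m\big((\Delta/\eps)^{m/2}\sqrt{\kappa(\eps)}\big)$ queries.
\end{theorem}

\noindent
Together with Theorem~\ref{thm:lower}, this establishes \eqref{eq:main}.

\begin{proof}
Each pair $(g,f)$ is admissible.
The function $h_t$ is $t\sum_{i=0}^mf_i$ plus convex terms, so it is $t\mu$-strongly convex.
To obtain $\hat h_t(\cdot\,;y)$, replace every $f_i$ by its linearization at $y$.
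The result is convex.
Since $\varphi$ is nondecreasing and $1$-Lipschitz, \eqref{eq:model} holds with constant $(1+(m-1)+m)L=M$.
There are $O_m((\Delta/\eps)^{(m-1)/2})$ sweeps, so Lemma~\ref{lem:sweep} gives the query bound.

It remains to check the hypothesis of Lemma~\ref{lem:lp}.
Given a probability vector $\theta$, choose $p\ne q$ with $\theta_p$ largest and $\theta_q$ smallest.
Put $t=\theta_q/\theta_p$ and $\beta_i=(\theta_i-\theta_q)/\theta_p$, all of which lie in $[0,1]$. Then
\[
\sum_i\theta_if_i=\theta_p\,h,\qquad h:=f_p+tf+\sum_{i\ne p,q}\beta_if_i .
\]
Let $z^*$ minimize $h$ on $Z$.
Choose grid values $a_i$ within $\sqrt{\Delta\eps/m}$ of $f_i(z^*)-\Delta\beta_i$, and let $C=\sum_{i\ne p,q}(\beta_ia_i+\Delta\beta_i^2/2)$.
By \eqref{eq:huber}, the function $h_t$ of the corresponding sweep satisfies
\[
h\le h_t+C\ \text{ on }Z,\qquad h_t(z^*)+C\le h(z^*)+\eps/2 .
\]
The list of that sweep contains an $\eps/2$-minimizer $x$ of $h_t$, and so $h(x)\le h(z^*)+\eps$.
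As $\theta_p\le1$, the point $x$ is an $\eps$-minimizer of $\sum_i\theta_if_i$.
\end{proof}

\section{Limitations and Future Work}
Like the analysis in \cite{CK}, ours requires a concave adversary loss, which excludes most neural adversaries.
It controls the losses, and their relation to a metric such as the statistical rate depends on the model.
We also require $L_C$ to be convex and smooth.
This holds for the classifier of \cite{CK} and is used in their analysis of the price of fairness, but their fairness theorem does not need it.
Our upper bounds are for Algorithm~2, and we do not claim them for the unaltered modified update.

Several questions remain.
Different tolerances for fairness and accuracy can be handled by rescaling the losses, but the resulting bound need not be tight when the scales are far apart.
Our lower bound uses high dimension, and we have not optimized the dependence on $m$.
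It would also be useful to know the cost of the frontier with minibatch gradients, or when the losses have bounded higher derivatives.

\end{document}
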